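# Sharp Convergence Rates for the Graphon Fourier Transform

Claude

*Autonomous unpublished manuscript*

**Abstract.** Along a convergent sequence of graph signals, the Graph Fourier Transform (GFT) is known to approach the Graphon Fourier Transform (WFT). The perturbation bounds behind this fact degenerate when eigenvalues are close. We determine the optimal rates in terms of the cut norm error $\delta$. In the earth mover's distance along the frequency axis, the error is $O(\delta^{4/9})$ for every graphon and every signal of unit energy, with an absolute constant. The exponent $4/9$ is optimal, and we find the optimal exponent for every $L^p$ version of this distance. For one coefficient of a bounded signal, at a frequency $\sigma$ with eigengap $g$, the worst-case error has order $\min\{1,\delta^{1/2}/g,\delta/(\sigma^2g)\}$.

## 1. Introduction

A spectral analysis carried out on one network is often reused on a larger or slightly different one. Graphons give a reason to expect this to work, since graphs that are close to the same graphon should have similar Fourier transforms. To rely on this principle, one needs to know how close the graphs must be for a prescribed accuracy.

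Following work of Morency and Leus [5], Ruiz, Chamon and Ribeiro defined the WFT and proved that each GFT coefficient converges to the corresponding WFT coefficient [1, Theorem 1], [2]. They assumed a bandlimited signal and a non-derogatory graphon, that is, one without repeated eigenvalues. Ghandehari, Janssen and Kalyaniwalla removed both assumptions by replacing coefficients with projections onto eigenspaces [3, Theorem 3.7], building on a theorem of Szegedy [6]. Block models are studied further in [4].

These general convergence theorems are qualitative. The Davis–Kahan argument [13] used in [1] gives an error of order $\delta^{1/2}/g$ at an eigenvalue with gap $g$, but graphon eigenvalues can be arbitrarily close to each other. Rates are also known for filters with a regular frequency response [7, 8]. Such filters average over neighboring frequencies, whereas the Fourier transform separates them.

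In this paper we give, to our knowledge, the first sharp rates for the transform itself. Theorem 1 bounds the error of the whole transform with no assumption on bandwidth, multiplicities or gaps. Theorem 2 bounds the error of each coefficient, which is the mode of convergence in [1], and improves the rate at a fixed frequency from $\delta^{1/2}$ to $\delta$ for bounded signals. Theorem 3, proved through the examples of Section 5, shows that both bounds are optimal up to constants.

The proof of Theorem 1 applies the Davis–Kahan estimate at all scales of a standard Whitney decomposition and sums the results by means of Grothendieck's inequality. The use of that inequality for the cut norm comes from Alon and Naor [11]. See also [14] for its use in spectral estimates.

## 2. Graphs, Graphons and the Cut Norm

A graphon is a symmetric measurable function $W:[0,1]^2\to[0,1]$. Let $G$ be a graph on $n$ labeled nodes whose adjacency matrix $\mathbf S$ has entries in $[0,1]$. It induces the graphon $W_G$ that equals $[\mathbf S]_{jk}$ on the $(j,k)$-th cell of the uniform $n\times n$ grid.

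A bounded kernel $K$ has an integral operator $T_K$ on the real space $L^2=L^2([0,1])$, and a cut norm
$$\|K\|_\square=\sup_{\Omega_1,\Omega_2}\Big|\int_{\Omega_1\times\Omega_2}K\Big|.$$
Graphs of growing size converge to $W$ in homomorphism densities exactly when they can be labeled so that $\|W_{G_n}-W\|_\square\to0$ [9, Chapter 11].

We write $\|\cdot\|$ for Hilbert space and operator norms, and $\|\cdot\|_{S_q}$ for the $\ell^q$ norm of the singular values. The letters $C,c$ denote positive absolute constants. Splitting functions into positive and negative parts gives
$$|\langle h,T_Kh'\rangle|\le4\|K\|_\square\|h\|_\infty\|h'\|_\infty. \tag{1}$$
Grothendieck's inequality, whose real constant is less than $2$ [11, 12], extends (1) to bounded measurable maps $\xi,\zeta:[0,1]\to L^2$:
$$\Big|\iint K(u,v)\langle\xi(u),\zeta(v)\rangle\,du\,dv\Big|\le8\|K\|_\square\sup_u\|\xi(u)\|\,\sup_v\|\zeta(v)\|. \tag{2}$$
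For simple functions this is the usual matrix inequality, and the general case follows by approximation.

## 3. Signals and the Distance between their Fourier Transforms

### 3.1. Convergent sequences of graph signals

A graphon signal is a pair $(W,X)$ with $X\in L^2$. A graph signal $(G,\mathbf x)$ induces $(W_G,X_G)$, where $X_G$ is the step function with values $[\mathbf x]_k$.

**Definition 1 (Convergence).** The sequence $(G_n,\mathbf x_n)$ converges to $(W,X)$ if the nodes can be labeled so that $\|W_{G_n}-W\|_\square\to0$ and $\|X_{G_n}-X\|\to0$.

One labeling serves for both limits. This is how convergence is used in the proof in [1], and how it is defined in [3].

### 3.2. The cumulative transform

List the positive eigenvalues of $T_W$ as $\sigma_1(W)\ge\sigma_2(W)\ge\cdots$ and the negative ones as $\sigma_{-1}(W)\le\sigma_{-2}(W)\le\cdots$, padding with zeros. They lie in $[-1,1]$. Given orthonormal eigenfunctions $\varphi_j$, the WFT is $[\hat X]_j=\langle X,\varphi_j\rangle$. If $\mathbf S$ has orthonormal eigenvectors $\mathbf v_j$ with eigenvalues $\lambda_j$, the GFT is $[\hat{\mathbf x}]_j=\mathbf v_j^{\mathsf T}\mathbf x$.

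The induced signal $(W_G,X_G)$ has frequencies $\lambda_j/n$ and coefficients $[\hat{\mathbf x}]_j/\sqrt n$ [1, Lemma 1]. Comparing a GFT with a WFT is therefore a special case of comparing two WFTs.

A small change in the graphon can exchange two nearby frequencies, so a uniform bound cannot match coefficients by index. We match them by frequency instead. Let $P_W(I)$ be the spectral projection of $T_W$ for a set $I\subseteq\mathbb R$. It includes the null space when $0\in I$.

**Definition 2 (Cumulative WFT).** The cumulative WFT of $(W,X)$ is $F_{W,X}(\lambda)=P_W((-\infty,\lambda])X$. For $1\le p<\infty$, the distance between the transforms of $(W,X)$ and $(U,Y)$ is
$$D_p(W,X;U,Y)=\Big(\int_{-1}^1\|F_{W,X}(\lambda)-F_{U,Y}(\lambda)\|^p\,d\lambda\Big)^{1/p}.$$

For a graph signal, $F(\lambda)$ is the step function of the Fourier partial sum $\sum_{\lambda_j/n\le\lambda}[\hat{\mathbf x}]_j\mathbf v_j$. In general, the jumps of $F_{W,X}$ form the vector-valued WFT of [3]. The distance $D_1$ is the vector-valued earth mover's distance, in which moving a component $h$ over a frequency interval of length $t$ costs $t\|h\|$.

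Averaging in $\lambda$ is necessary for a uniform bound. For $W\equiv\lambda$, $U\equiv\lambda+\delta$ and $X\equiv1$, the two partial sums at the single cutoff $\lambda$ are at distance $1$.

## 4. The GFT converges to the WFT at a sharp rate

We state the results for two graphon signals. The GFT is the case $(U,Y)=(W_G,X_G)$.

**Theorem 1 (Uniform convergence).** *Let $(W,X)$ and $(U,Y)$ be graphon signals, and let $\delta=\|W-U\|_\square$. For $1\le p<\infty$,*
$$D_p(W,X;U,Y)\le C\,\delta^{\alpha(p)}\|X\|+2\|X-Y\|,\qquad
\alpha(p)=\begin{cases}\dfrac19+\dfrac1{3p},&p\le\dfrac32,\\[2mm]\dfrac1{2p},&p\ge\dfrac32.\end{cases}$$
*In particular, $\alpha(1)=4/9$.*

**Theorem 2 (Convergence of coefficients).** *Let $\delta=\|W-U\|_\square$. Let $\sigma\neq0$ be an eigenvalue of $T_W$ at distance $g$ from the rest of the spectrum, and let $\mathcal J=\{j:\sigma_j(W)=\sigma\}$. Let $(\psi_j)_{j\in\mathcal J}$ be orthonormal with $T_U\psi_j=\sigma_j(U)\psi_j$. Then the $\sigma$-eigenspace of $T_W$ has an orthonormal basis $(\varphi_j)_{j\in\mathcal J}$ such that, for all $X\in L^\infty$, $Y\in L^2$ and $j\in\mathcal J$,*
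$$|\langle Y,\psi_j\rangle-\langle X,\varphi_j\rangle|\le\frac Cg\min\Big\{\delta^{1/2},\frac{\delta}{\sigma^2}\Big\}\|X\|_\infty+\|X-Y\|.$$

**Theorem 3 (Optimality).** *Fix $1\le p<\infty$. Each of the following holds with a signal satisfying $|X|\le1$.*

*(a) There are graphons $W,U$ with arbitrarily small $\delta=\|W-U\|_\square>0$ and $D_p(W,X;U,X)\ge\delta^{\alpha(p)}/72$.*

*(b) Let $\omega(\delta)=o(\delta^{\alpha(p)})$ be positive. There are a single $(W,X)$ and signals on simple graphs $(G_k,\mathbf x_k)$ such that $\delta_k=\|W_{G_k}-W\|_\square\to0$, $\|X_{G_k}-X\|\le\delta_k$, and*
$$D_p(W,X;W_{G_k},X_{G_k})/\omega(\delta_k)\to\infty.$$

*(c) Let $0<2g\le\sigma\le1/8$ and $0<\delta\le1/4$. There are graphons with $\|W-U\|_\square\le\delta$ such that $\sigma_2(W)=\sigma$ is simple with gap $g$, $\langle X,\varphi_2\rangle=0$, and*
$$|\langle X,\psi_2\rangle|\ge c\min\{1,\delta^{1/2}/g,\delta/(\sigma^2g)\}.$$

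We make three remarks. First, the earlier convergence statements follow. For a simple eigenvalue, the basis in Theorem 2 is only a choice of sign. Since that choice does not depend on $X$, approximating $X$ by bounded functions gives $[\hat{\mathbf x}_n]_j/\sqrt n\to[\hat X]_j$, up to the unavoidable sign, for every $X\in L^2$. This contains [1, Theorem 1]. On a closed interval that misses the spectrum of $T_W$, both cumulative transforms are eventually constant, so Theorem 1 makes them converge there. Subtracting the values on the two sides of a nonzero eigenvalue gives the convergence of eigenspace components in [3].

Second, Theorem 1 has a converse. Since $\int_{-1}^1F_{W,X}\,d\lambda=X-T_WX$, we have $\|(T_W-T_U)X\|\le D_1(W,X;U,X)$. Taking $X$ to be an indicator function gives the left inequality in
$$\delta\le\sup_{\|X\|\le1}D_1(W,X;U,X)\le C\delta^{4/9}.$$
Thus the Fourier transforms converge uniformly over signals of unit energy if and only if the graphons converge in cut norm.

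Third, the operator norm alone cannot give $4/9$. Section 5.1 shows that a bound $D_1\le C\|T_W-T_U\|^a$ forces $a\le2/3$. Combined with the usual estimate $\|T_W-T_U\|\le\sqrt{8\delta}$, such a bound yields at most the exponent $1/3$.

Theorem 2 is proved in Appendix D and Theorem 3 in Section 5.

*Proof of Theorem 1.* Since $\|F_{U,X}(\lambda)-F_{U,Y}(\lambda)\|\le\|X-Y\|$, we may assume that $Y=X$, $\|X\|=1$ and $\delta>0$. Here and in the appendices, put
$$A=T_W,\qquad B=T_U,\qquad E=B-A,\qquad \Delta(\lambda)=\|F_{U,X}(\lambda)-F_{W,X}(\lambda)\|.$$
The first step is to control all singular values of the perturbation.

**Lemma 1.** *We have $\|E\|_{S_4}\le\sqrt{8\delta}$ and $\|BEA\|_{S_1}\le8\delta$.*

*Proof.* See Appendix A.

The first bound replaces the operator norm in [1, Proposition 3] by a larger norm at no cost. The usual Schatten estimates in graph limit theory give only $\|E\|_{S_4}=O(\delta^{1/4})$ [9, Lemma 8.12], [10, Appendix E]. The bound is closely related to the classical fact that 2-summing operators have square-summable eigenvalues [15], and we claim no priority for it.

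Next we localize in frequency. Dyadic intervals have the form $[kt,(k+1)t)$ with $k\in\mathbb Z$ and $t\in2^{\mathbb Z}$. Call two dyadic intervals of equal length *partners* if they neither coincide nor touch, while their parents touch. Each $I$ has three partners. All of them lie in $7I$, the concentric interval seven times as long. Define
$$x_I=\|P_W(I)X\|,\qquad\theta_I=\max_{J\text{ partner of }I}\|P_U(J)P_W(I)\|\in[0,1].$$
Both spectra lie in $[-1,1]$, so $\theta_I=0$ when $|I|>1$.

**Lemma 2.** *For every $\lambda$, every dyadic length $t$ and every $r>0$,*
$$\Delta(\lambda)\le3\sum_I\theta_Ix_I\mathbf 1_{7I}(\lambda), \tag{3}$$
$$\sum_I(|I|\theta_I)^4\le64\delta^2, \tag{4}$$
$$\sum_{|I|=t,\ \operatorname{dist}(7I,0)\ge r}\theta_I\le\frac{32\delta}{tr^2}. \tag{5}$$

*Proof.* See Appendix B.

Consider $p=1$, and let $N_t=\sum_{|I|=t}\theta_I^2$. Since $\sum_{|I|=t}x_I^2=1$, inequality (3) and Cauchy–Schwarz give
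$$\int\Delta\le21\sum_{t\le1}tN_t^{1/2},$$
where the sum runs over dyadic $t$.

For $r\ge t$, at most $10r/t$ intervals of length $t$ have $\operatorname{dist}(7I,0)<r$. For these we use either $\theta_I\le1$, or Cauchy–Schwarz and (4). For the others we use $\theta_I^2\le\theta_I$ and (5). Hence
$$N_t\le C\min\Big\{\frac rt,\ \Big(\frac rt\Big)^{1/2}\frac\delta{t^2}\Big\}+\frac{C\delta}{tr^2}.$$
If $t\le\delta^{5/9}$, the choice $r=\delta^{1/3}$ gives $N_t\le C\delta^{1/3}/t$. If $\delta^{5/9}<t\le1$, the choice $r=t^{3/5}$ gives $N_t\le C\delta t^{-11/5}$. Summing two geometric series,
$$\int\Delta\le C\sum_{t\le\delta^{5/9}}\delta^{1/6}t^{1/2}+C\sum_{t>\delta^{5/9}}\delta^{1/2}t^{-1/10}\le C\delta^{4/9}. \tag{6}$$

At $p=3/2$, summing scale by scale would lose a logarithm. The next lemma avoids this loss.

**Lemma 3.** *Let $\mu$ be a probability measure on $\mathbb R$, and let $\theta_I\in[0,1]$ satisfy $\sum_I(|I|\theta_I)^4\le\beta^4$. Then*
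$$\Big\|\sum_I\theta_I\mu(I)^{1/2}\mathbf 1_{7I}\Big\|_{L^{3/2}(\mathbb R)}\le C\beta^{2/3}.$$

*Proof.* See Appendix C.

Apply it with $\mu(\cdot)=\|P_W(\cdot)X\|^2$ and $\beta=\sqrt{8\delta}$. By (3) and (4),
$$\int\Delta^{3/2}\le C\delta^{1/2}. \tag{7}$$
For $1\le p\le3/2$, Hölder's inequality with (6) and (7) gives
$$\int\Delta^p\le\Big(\int\Delta\Big)^{3-2p}\Big(\int\Delta^{3/2}\Big)^{2p-2}\le C\delta^{1/3+p/9}.$$
A difference of two orthogonal projections has norm at most one, so $\Delta\le1$. For $p\ge3/2$, (7) therefore gives $\int\Delta^p\le C\delta^{1/2}$. ∎

## 5. Extremal Examples

### 5.1. The whole transform

**Theorem 3(a) for $p\ge3/2$.** Take $W=0$, $X\equiv1$, and let $U$ be induced by the star on $n$ nodes. With $s=1/n$ we have $\delta=2s(1-s)$. The only positive eigenvalue of $T_U$ is $\sqrt{\delta/2}$, and the corresponding coefficient of $X$ is $(\sqrt s+\sqrt{1-s})/\sqrt2\ge1/\sqrt2$. Thus $\Delta\ge1/\sqrt2$ on $(0,\sqrt{\delta/2})$, and $D_p\ge\delta^{1/(2p)}/2$.

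**Theorem 3(a) for $p\le3/2$.** We shift many frequencies at once by changing the graphon on a small square. Let $M\ge2$ be an integer and put $s=M^{-2}$, $\Omega=[0,s)$ and $\Omega'=[s,1]$. Divide each of these two sets into $2^M$ equal intervals labeled by $\{\pm1\}^M$, and let $z(u)$ be the label of $u$. The functions
$$f_j=\frac{z_j\mathbf 1_\Omega}{\sqrt s},\qquad f_j'=\frac{z_j\mathbf 1_{\Omega'}}{\sqrt{1-s}},\qquad1\le j\le M, \tag{8}$$
are orthonormal and have mean zero.

For $a\in\mathbb R^M$ with $\|a\|\le1$, we use the classical Riesz product
$$\rho_a(z)=\tfrac12\operatorname{Im}\prod_{j=1}^M(1+ia_jz_j).$$
It satisfies $|\rho_a|\le e^{1/2}/2<1$. Its Walsh coefficient at $z_j$ is $a_j/2$, and no Walsh coefficient exceeds $\max_j|a_j|/2$ in absolute value.

Take $a_j=(M+j)/(2M^{3/2})$ and $b_j=M^{-1/2}$. Multiplying labels coordinatewise, define
$$\begin{aligned}
W(u,v)&=\tfrac12+\tfrac12\rho_a(z(u)z(v))\,\mathbf 1\{\text{exactly one of }u,v\text{ is in }\Omega\},\\
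U(u,v)&=W(u,v)+\tfrac12\rho_b(z(u)z(v))\,\mathbf 1\{u,v\in\Omega\},\\
X(u)&=\rho_b(z(u))\,\mathbf 1_{\Omega'}(u).
\end{aligned}$$
Both kernels are graphons. The operator $E$ is diagonal in the Walsh functions on $\Omega$ and vanishes on their orthogonal complement. Its norm is $\eta=sM^{-1/2}/4=M^{-5/2}/4$. Since its kernel is supported on $\Omega^2$,
$$0<\delta\le s\eta\le M^{-9/2}.$$

The plane spanned by $f_j,f_j'$ is invariant under both $A$ and $B$. They act on it as
$$\begin{pmatrix}0&\tau_j\\ \tau_j&0\end{pmatrix}\quad\text{and}\quad\begin{pmatrix}\eta&\tau_j\\ \tau_j&0\end{pmatrix},\qquad\tau_j=\frac{a_j\sqrt{s(1-s)}}4=\frac{(M+j)\eta\sqrt{1-s}}2.$$
In particular, $\tau_j\ge\eta$ and $\tau_{j+1}-\tau_j\ge\eta/3$.

The second matrix has one negative eigenvalue and one eigenvalue $\tau_j^+\in[\tau_j+\eta/2,\tau_j+\eta]$. The unit eigenvector for $\tau_j^+$ is proportional to $(\tau_j^+,\tau_j)$, so its second coordinate is at least $1/\sqrt5$. The component of $X$ in this plane is $\frac12\sqrt{(1-s)/M}\,f_j'$.

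For $\lambda\in(\tau_j,\tau_j+\eta/3)$, the partial sum for $W$ contains the whole plane, while that for $U$ omits this eigenvector. Hence $\Delta(\lambda)\ge M^{-1/2}/6$ on $M$ disjoint intervals of length $\eta/3$. It follows that
$$D_p\ge\frac{M^{-1/2}}6\Big(\frac{M\eta}3\Big)^{1/p}\ge\frac1{72}M^{-\frac12-\frac3{2p}}\ge\frac1{72}\delta^{\frac19+\frac1{3p}}.$$

For the third remark of Section 4, take $s=1/4$ instead and divide the perturbation by $M$. Then $\|E\|=\eta=M^{-3/2}/16$, and again $\tau_j\ge\eta$ and $\tau_{j+1}-\tau_j\ge\eta/3$. The same argument gives $D_1\ge c/M\ge c\|E\|^{2/3}$.

**Theorem 3(b).** Partition $[0,1]$ into intervals of lengths $\ell_k=2^{-k}$. On the $k$-th diagonal block, place a rescaled copy of the graphon $W$ and signal $X$ from an example in (a), and set the graphon to zero off these blocks. This defines $(W,X)$. Let $U_k$ be obtained by making that example's perturbation in block $k$ only.

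Rescaling multiplies the cut norm by $\ell_k^2$ and $D_p$ by $\ell_k^{1/2+1/p}$. With $\delta_k'=\|U_k-W\|_\square$, we therefore have
$$D_p(W,X;U_k,X)\ge c_k(\delta_k')^{\alpha(p)},$$
where $c_k>0$ does not depend on the example placed in block $k$. Choose that example with $\delta_k'$ so small that $\omega(\delta)\le c_k\delta^{\alpha(p)}/k$ for all $\delta\le2\delta_k'$.

Step approximation followed by random rounding approximates $U_k$ arbitrarily well in cut norm by large simple graphs $G_k$ [9]. The local averages $\mathbf x_k$ of $X$ approximate it in $L^2$. By Theorem 1 and the triangle inequality, we can arrange that $\delta_k'/2\le\delta_k\le2\delta_k'$, that $\|X_{G_k}-X\|\le\delta_k$, and that $D_p$ drops by at most half. The ratio in (b) is then at least $k/4$. ∎

### 5.2. A single coefficient

**Theorem 3(c).** Use the functions (8) with $M=2$ and $s=\max\{32\sigma^2,\sqrt\delta\}\le1/2$. Put $\eta=\frac14\min\{\delta/s,g\}$, and write $(h\odot h')(u,v)=h(u)h'(v)+h'(u)h(v)$. Define
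$$W=\tfrac12+\sigma f_1\odot f_1'+(\sigma-g)f_2\odot f_2',\qquad U=W+\eta f_1\odot f_2,\qquad X=z_2\mathbf 1_{\Omega'}.$$
Both kernels are graphons, because $s(1-s)\ge16\sigma^2$ and $\eta\le s/4$. Also, $\|W-U\|_\square\le s\eta\le\delta$.

The spectrum of $T_W$ is $\{\frac12,\pm\sigma,\pm(\sigma-g),0\}$. So $\sigma_2(W)=\sigma$ is simple with gap $g$, and $\langle X,\varphi_2\rangle=0$.

In the basis $(f_1',f_1,f_2,f_2')$, the operator $T_U$ acts as a path with edge weights $\sigma,\eta,\sigma-g$. The top eigenvalue $\lambda\in[\sigma,\sigma+\eta]$ of this path is $\sigma_2(U)$. Its positive unit eigenvector $y$ satisfies
$$\frac{y_1}{y_2}=\frac\sigma\lambda\le1,\qquad\frac{y_3}{y_2}=\frac{\eta\lambda}{\lambda^2-(\sigma-g)^2}\in\Big[\frac{2\eta}{5g},\frac14\Big],\qquad\frac{y_4}{y_3}=\frac{\sigma-g}\lambda\in\Big[\frac49,1\Big].$$
Thus $y_2\ge1/2$, and $|\langle X,\psi_2\rangle|=\sqrt{1-s}\,y_4\ge c\eta/g$. The claim follows because $\delta/s\ge\frac1{32}\min\{\sqrt\delta,\delta/\sigma^2\}$. ∎

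## 6. Conclusions

We have determined the worst-case rate at which the GFT approaches the WFT, both for the whole transform and for each coefficient. The first rate holds for all graphons and all signals of finite energy, so the cut norm and the signal error suffice to certify that a Fourier analysis transfers between graphs. The results concern adjacency operators with bounded weights and are optimal over all convergent sequences. Particular sequences, such as random samples of a smooth graphon, may converge faster.

## Appendix A. Proof of Lemma 1

Let $K=U-W$, so that $|K|\le1$. If $V$ is an operator with $\|V\|\le1$, then $AVB$ has kernel $(v,u)\mapsto\langle W(v,\cdot),VU(u,\cdot)\rangle$. The rows of $W$ and $U$ have $L^2$ norm at most one, so (2) gives
$$|\operatorname{tr}(VBEA)|=\Big|\iint K(u,v)\langle VU(u,\cdot),W(v,\cdot)\rangle\,du\,dv\Big|\le8\delta.$$
Taking the supremum over $V$ proves $\|BEA\|_{S_1}\le8\delta$.

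For the other bound, let $H(u,w)=\int K(u,v)K(v,w)\,dv$ be the kernel of $E^2$, and let $Q(u,w)=H(u,w)^2$. Then $Q$ is symmetric, $0\le Q\le1$, and $\|E\|_{S_4}^4=\iint Q$.

Fix $0<\gamma\le1$. The iteration $f_0=\gamma$, $f_{k+1}=\gamma+(T_Qf_k)^{1/2}$ is increasing and bounded by $4$. Its limit satisfies
$$f=\gamma+(T_Qf)^{1/2},$$
so $f\ge\gamma$ and $T_Qf\le f^2$. By the symmetry of $Q$ and the inequality $2\le t+1/t$,
$$\iint Q\le\iint Q(u,w)\frac{f(w)}{f(u)}\,du\,dw=\int\frac{T_Qf}{f}\le\int f. \tag{9}$$

Now let $\zeta(v)=K(v,\cdot)\sqrt f\in L^2$, so that $\|\zeta(v)\|^2\le\int f$. The vector
$$\int K(u,v)\zeta(v)\,dv=H(u,\cdot)\sqrt f$$
has norm $(T_Qf)(u)^{1/2}=f(u)-\gamma$. Let $\xi(u)$ be its normalization, or zero where it vanishes. Then (2) reads
$$\int f-\gamma\le8\delta\Big(\int f\Big)^{1/2},$$
which implies $(\int f)^{1/2}\le8\delta+\sqrt\gamma$. Combining this with (9) and letting $\gamma\to0$ gives $\|E\|_{S_4}^4\le64\delta^2$. ∎

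## Appendix B. Proof of Lemma 2

The rectangles $I\times J$, over ordered pairs of partners, partition $\{(a,b):a\ne b\}$. Indeed, the dyadic intervals containing $a$ and $b$ coincide or touch at all large scales and at no sufficiently small scale, and this property passes from children to parents.

*Proof of (3).* Suppose first that $X$ is a finite sum of eigenvectors of $A$, and let $Z$ be a finite sum of eigenvectors of $B$. Then
$$\langle Z,F_{U,X}(\lambda)-F_{W,X}(\lambda)\rangle=\sum_{a,b}(\mathbf 1_{b\le\lambda}-\mathbf 1_{a\le\lambda})\langle P_U(\{b\})Z,P_W(\{a\})X\rangle.$$
Terms with $a=b$ vanish, and we group the others by rectangles. If $J$ is to the left of $I$, their rectangle contributes
$$\langle P_U(J\cap(-\infty,\lambda])Z,\ P_W(I\cap(\lambda,\infty))X\rangle.$$
This vanishes unless $\lambda\in7I$, and it is at most $\theta_Ix_I\|Z\|$ in absolute value. The case of $J$ to the right of $I$ is symmetric.

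Such vectors $Z$ are dense, so (3) holds for this $X$. A general $X$ is the limit of its projections onto finitely many eigenspaces of $A$, including the null space, and these projections do not increase any $x_I$.

*Proof of (4).* Let $I,J$ be partners of length $t$ with centers $c_I,c_J$, so that $|c_I-c_J|\ge2t$. Put $N=P_U(J)P_W(I)$ and $E_{JI}=P_U(J)EP_W(I)=BN-NA$. The identity
$$(c_J-c_I)N=E_{JI}-(B-c_J)N+N(A-c_I)$$
gives $2t\|N\|\le\|E_{JI}\|+t\|N\|$. This is the Davis–Kahan estimate
$$t\,\|P_U(J)P_W(I)\|\le\|E_{JI}\|. \tag{10}$$

For each pair $R=(I,J)$ with $E_{JI}\ne0$, choose unit vectors $h_R\in\operatorname{ran}P_W(I)$ and $h_R'\in\operatorname{ran}P_U(J)$ with $\langle h_R',Eh_R\rangle=\|E_{JI}\|$. Diagonalize $E=\sum_k\nu_k\,e_k\otimes e_k$. Then
$$\|E_{JI}\|=\sum_km_{Rk}\nu_k,\qquad m_{Rk}=\langle h_R',e_k\rangle\langle e_k,h_R\rangle.$$
The matrix $(m_{Rk})$ is a contraction on $\ell^\infty$ by Cauchy–Schwarz. Since the rectangles are disjoint, the operators $h_R'\otimes h_R$ are orthonormal for the Hilbert–Schmidt inner product. So are the operators $e_k\otimes e_k$, and hence the matrix is also a contraction on $\ell^2$.

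The Riesz–Thorin theorem gives $\sum_R\|E_{JI}\|^4\le\|E\|_{S_4}^4$. Now (4) follows from (10) and Lemma 1.

*Proof of (5).* If $\operatorname{dist}(7I,0)\ge r$, then $A$ on $\operatorname{ran}P_W(I)$ and $B$ on $\operatorname{ran}P_U(J)$ have inverses of norm at most $1/r$. Hence
$$\|E_{JI}\|\le r^{-2}\|P_U(J)BEA\,P_W(I)\|.$$
Fix $t$ and one of the four offsets $c_J-c_I\in\{\pm2t,\pm3t\}$. The corresponding intervals $I$ are disjoint, and so are the intervals $J$. The norms of these blocks of $BEA$ therefore sum to at most $\|BEA\|_{S_1}\le8\delta$. Summing over the offsets and using (10) gives (5). ∎

## Appendix C. Proof of Lemma 3

Let $0\le h\in L^3(\mathbb R)$, and let $h^*$ be its uncentered Hardy–Littlewood maximal function. Then $\int_{7I}h\le7\int_Ih^*$ and $\|h^*\|_3\le C\|h\|_3$. By duality, it suffices to prove the lemma with $\mathbf 1_I$ in place of $\mathbf 1_{7I}$.

For $m\ge0$, let $\mathcal I_m=\{I:2^{-m-1}<\theta_I\le2^{-m}\}$. Then
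$$\sum_{I\in\mathcal I_m}|I|^4\le(2^{m+1}\beta)^4,$$
so the lengths in $\mathcal I_m$ are bounded. Let $\mathcal I_{m,k}$ consist of the members with exactly $k$ strict ancestors in $\mathcal I_m$. These intervals are disjoint. Each lies in some $I_0\in\mathcal I_{m,0}$ and has length at most $2^{-k}|I_0|$. Consequently,
$$\sum_{I\in\mathcal I_{m,k}}|I|^4\le8^{-k}\sum_{I_0\in\mathcal I_{m,0}}|I_0|^4\le8^{-k}(2^{m+1}\beta)^4.$$

By disjointness and Hölder's inequality,
$$\Big\|\sum_{I\in\mathcal I_{m,k}}\mu(I)^{1/2}\mathbf 1_I\Big\|_{3/2}^{3/2}=\sum_{I\in\mathcal I_{m,k}}|I|\,\mu(I)^{3/4}\le8^{-k/4}2^{m+1}\beta.$$
The triangle inequality bounds the norm of the full sum by
$$\sum_{m,k\ge0}2^{-m}\big(8^{-k/4}2^{m+1}\beta\big)^{2/3}\le C\beta^{2/3}.\qquad∎$$

## Appendix D. Proof of Theorem 2

Put $\varepsilon=\min\{\sqrt\delta,\delta/\sigma^2\}$. We may take $Y=X$. We may also assume $\varepsilon\le c_0g$ for a small absolute constant $c_0$, since otherwise any basis satisfies the claim. Replacing $(A,B)$ by $(-A,-B)$ if necessary, assume $\sigma>0$.

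Zero belongs to the spectrum of $A$, so $g\le\sigma\le1$. Lemma 1 gives $\|E\|\le\sqrt{8\delta}$. Whichever term attains the minimum in $\varepsilon$, for small $c_0$ we obtain
$$\|E\|\le\sigma/8,\qquad\|E\|^2/\sigma\le8\varepsilon. \tag{11}$$
We will use that $\|Ah\|_\infty\le\|h\|$ and $\|Bh\|_\infty\le\|h\|$ for all $h\in L^2$. By (1) and Lemma 1, unit vectors $h,h'$ that are bounded by $2/\sigma$ satisfy
$$|\langle h,Eh'\rangle|\le16\varepsilon. \tag{12}$$

*Eigenvalues.* Let $P=P_W(\{|\lambda|\ge\sigma/2\})$ and $P^\perp=1-P$. Unit vectors in the range of $P$ are bounded by $2/\sigma$. By (11) and (12), for every $h$,
$$\begin{aligned}
|\langle h,Eh\rangle|&\le16\varepsilon\|Ph\|^2+2\|E\|\|Ph\|\|P^\perp h\|+\tfrac\sigma8\|P^\perp h\|^2\\
&\le80\varepsilon\|Ph\|^2+\tfrac\sigma4\|P^\perp h\|^2.
\end{aligned}$$
Thus $B$ lies between the two operators $A\pm(80\varepsilon P+\frac\sigma4P^\perp)$. These commute with $A$ and are at most $3\sigma/4$ on the range of $P^\perp$. The min–max principle gives
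$$|\sigma_j(U)-\sigma|\le80\varepsilon\le g/4\qquad(j\in\mathcal J).$$

*Choice of basis.* Let $\Pi=P_W(\{\sigma\})$, and let $P'$ be the projection onto the span of the $\psi_j$. Unit vectors in this span are also bounded by $2/\sigma$. For $Z=P-\Pi$ and for $Z=P^\perp$,
$$(A-\sigma)ZP'=ZP'(B-\sigma)P'-ZEP'.$$
On the ranges of these two projections, $|A-\sigma|$ is at least $g$ and $\sigma/2$, respectively. Moreover, $\|(B-\sigma)P'\|\le g/4$. Using (12) in the first case, we get
$$\|(P-\Pi)P'\|\le C\varepsilon/g,\qquad\|P^\perp P'\|\le4\|E\|/\sigma.$$
By (11), $\|(1-\Pi)P'\|^2\le C\varepsilon/g\le1/2$.

The Gram matrix $\Gamma$ of the vectors $\Pi\psi_j$ therefore satisfies $\|1-\Gamma\|\le C\varepsilon/g\le1/2$. The vectors $\varphi_j=\sum_k(\Gamma^{-1/2})_{kj}\Pi\psi_k$ form an orthonormal basis of the range of $\Pi$, and
$$\|\varphi_j-\Pi\psi_j\|\le\|1-\Gamma^{1/2}\|\le C\varepsilon/g. \tag{13}$$

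*Coefficients.* Fix $j$ and write $\sigma'=\sigma_j(U)$. Let $R$ be the inverse of $\sigma'-A$ on the range of $1-\Pi$, extended by zero. Then $\|R\|\le2/g$. Since $(\sigma'-A)\psi_j=E\psi_j$,
$$\langle X,(1-\Pi)\psi_j\rangle=\langle RX,E\psi_j\rangle. \tag{14}$$
By Lemma 1, the absolute value of (14) is at most $C\sqrt\delta\,\|X\|/g$.

For a second bound, the identity $\sigma'RX=X-\Pi X+ARX$ gives
$$\|RX\|_\infty\le\frac2\sigma\Big(\|X\|_\infty+\frac{\|X\|}\sigma+\frac{2\|X\|}g\Big)\le\frac{8\|X\|_\infty}{\sigma g}.$$
As $\|\psi_j\|_\infty\le2/\sigma$, inequality (1) bounds (14) by $64\delta\|X\|_\infty/(\sigma^2g)$. The smaller of the two bounds is at most $C\varepsilon\|X\|_\infty/g$. Together with (13), this proves the theorem. ∎
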